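# SHARP GEOMETRIC FACTORS IN THE STABILITY OF DECENTRALIZED RIEMANNIAN SGD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Projection onto a manifold can enlarge the influence of one training sample on decentralized SGD. For decentralized projected Riemannian gradient descent (DPRGD) and its adapt-then-combine variant, existing generalization bounds pay for this with a factor $\exp(C\sum_t\eta_t^2)$. With $m$ agents and spectral gap $\gamma$, the coefficient $C$ has order $m/\gamma^2$, and the steps must be $O(\gamma^2/\sqrt m)$. We reduce the coefficient to order $1/\gamma$ and admit steps of order $\gamma/\log m$. The proof accumulates projection expansion along a random walk on the network. For positive semidefinite mixing, a construction on the sphere shows that our stability exponent has the optimal leading constant as $\gamma\to0$. A second construction shows that steps larger by an absolute constant can make the algorithms undefined. For single-sample gradients and nonincreasing steps, we also bound the geometric factor uniformly in the number of iterations, without square summability.

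## 1 INTRODUCTION

Stability analysis bounds generalization error by comparing runs on datasets that differ in one sample (Bousquet & Elisseeff, 2002; Hardt et al., 2016). In Euclidean decentralized SGD, communication does not increase the mean distance between the two runs. The resulting bound $\varepsilon_{\rm E}(T)$ after $T$ steps is therefore independent of the network (Le Bars et al., 2024).

On a manifold $\mathcal M$, communication is followed by a projection, which can expand distances. Anonymous (2026) quantified this for DPRGD (Deng & Hu, 2025) and introduced the adapt-then-combine variant DPRGD-ATC. When the mixing contraction factor satisfies $\sigma<1/2$, that paper bounds the stability of both methods by

$$\exp\Big(C_{\rm geom}\sum_{t<T}\eta_t^2\Big)\varepsilon_{\rm E}(T),\qquad C_{\rm geom}\asymp\frac{m}{(1-2\sigma)^2},\tag{1}$$

for steps $O(m^{-1/2})$. Its Theorem 14 covers every gap $\gamma=1-\sigma>0$, with steps $O(\gamma^2/\sqrt m)$.

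The dependence on $m$ enters through the estimate

$$\|\mathcal P_{\mathcal M}(y)-\mathcal P_{\mathcal M}(y')\|\le\Big(1-\frac{r+r'}{2\tau}\Big)^{-1}\|y-y'\|,\tag{2}$$

where $\tau$ is a lower bound on the reach and $r,r'$ are the distances of $y,y'$ from $\mathcal M$. Bound (1) charges the entire perturbation, at every step, for the agent farthest from $\mathcal M$. Communication, however, moves the perturbation around the network like a random walk. We charge it only for the agents that this walk visits.

**Informal theorem.** Let the mixing matrix be positive semidefinite with mixing time $H$. Let the gradients be bounded by $G$ and $L_g$-Lipschitz. Suppose $\delta=GH\max_t\eta_t/\tau\le1/64$ and, for DPRGD, $L_gH\max_t\eta_t\le1$. Then the absolute expected generalization gap of either method is at most

$$\exp\Big(\big(1+O(\delta^2)\big)\Big(\frac1\gamma+\frac52\Big)\frac{G^2}{\tau^2}\sum_{t<T}\eta_t^2\Big)\varepsilon_{\rm E}(T).\tag{3}$$

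Theorem 2 gives explicit constants and also covers uniform stability and indefinite mixing matrices. The paper makes three contributions.

- **A geometric exponent without the factor $m$.** The coefficient of $\sum_t\eta_t^2$ falls from order $m/\gamma^2$ to order $1/\gamma$, over a larger range of steps. The manifold enters only through its reach.
- **A bound uniform in the horizon.** With single-sample gradients and nonincreasing steps, stability is at most $(1+o(1))\varepsilon_{\rm E}(T)$ as the initial step tends to zero, uniformly in $T$ (Theorem 3). Constant steps are included.
- **Matching constructions.** The leading coefficient $G^2/(\gamma\tau^2)$ in the stability exponent is attained on a sphere (Theorem 4). The step range $\gamma/\log m$ is optimal in the worst case, up to an absolute constant (Proposition 5).

### 1.1 Related work

**Stability and decentralized generalization.** The closest work is Anonymous (2026). We take from it the setting, the ATC variant, and the idea of combining (2) with a second-order bound on the distance before projection. Its sensitivity example concerns a single step and gives no lower bound on the accumulated factor. Recent Euclidean results treat Markovian sampling and high-probability bounds (Wang et al., 2026a;b). Averaging over the replaced sample follows Lei & Ying (2020), and truncation by the range of the loss follows Hardt et al. (2016).

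**Decentralized optimization on manifolds.** Hu & Deng (2024, Lemma 3.2) keep projected iterates near consensus using one communication round per step. Under a gradient bound, their condition also amounts to steps $O(\gamma^2/\sqrt m)$. Nguyen & Uribe (2026) analyze intrinsic Fréchet-mean updates on geodesically convex domains. Their variance inequality is an intrinsic relative of the one-step estimate in Lemma 8, and they use a symmetric spherical configuration to show that curvature slows consensus. Both papers concern consensus and optimization.

**Random walks and exponential moments.** Lemma 10 is a version of Khasminskii's lemma (1959), proved by the summation used for Garsia's energy inequality (1973). Absorbing a quadratic error into the variance of a process with small range is familiar from harmonic maps (Kendall, 1990) and quadratic backward stochastic equations (Tevzadze, 2008). We adapt these ideas to projected network iterations.

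## 2 PROBLEM, ALGORITHMS, AND STABILITY

Let $\mathcal M$ be a compact $C^3$ submanifold of a Euclidean space, without boundary. There are $m\ge2$ agents. Agent $i$ holds samples $z_{i1},\dots,z_{in}$, and $N=mn$. We write $F_S$ and $F$ for the empirical and population risks of a loss $\ell$.

**Assumption 1 (Regularity).** *The reach of $\mathcal M$ is at least $\tau$. Each $\ell(\cdot,z)$ is $L_0$-Lipschitz with values in $[0,M_0]$. Its Riemannian gradient has norm at most $G$ and is $L_g$-Lipschitz. All constants are positive, and all distances are ambient.*

**Communication and updates.** Let $Q$ be nonnegative, symmetric and doubly stochastic, with least eigenvalue $\lambda$. Put $J=\mathbf 1\mathbf 1^\top/m$, $\sigma=\|Q-J\|_2<1$ and $\gamma=1-\sigma$. The mixing time $H$ is the least $k\ge1$ for which any two rows of $Q^k$ are within total variation distance $1/4$. By Cauchy–Schwarz this distance is at most $\sqrt{m/2}\,\sigma^k$, so

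$$H\le\lceil\log(8m)/(2\gamma)\rceil.\tag{4}$$

The agents share a data-independent initial point and use deterministic steps $0\le\eta_t\le\bar\eta$, with $\bar\eta>0$. Their increments are

$$u_i^t=-\eta_t\sum_jb_{ij}^t\operatorname{grad}\ell(x_i^t,z_{ij}).$$

For *single-sample gradients*, $b_{ij}^t=\mathbf 1\{I_i^t=j\}$ with independent uniform indices $I_i^t$. For *full gradients*, $b_{ij}^t=1/n$. The update is $x_i^{t+1}=\mathcal P_{\mathcal M}(y_i^t)$, where

$$y_i^t=\sum_jQ_{ij}x_j^t+u_i^t\quad\text{(DPRGD)},\qquad y_i^t=\sum_jQ_{ij}(x_j^t+u_j^t)\quad\text{(DPRGD-ATC)}.\tag{5}$$

The output is $\widehat x^T=\mathcal P_{\mathcal M}(\bar x^T)$, with $\bar x^T=m^{-1}\sum_ix_i^T$.

**Stability and generalization.** For datasets $S\sim S'$ differing in one sample, run with the same indices, define

$$\operatorname{stab}(T)=\sup_{S\sim S',\,z}\mathbb E\,\big|\ell(\widehat x^T(S),z)-\ell(\widehat x^T(S'),z)\big|.$$

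For i.i.d. samples, put $\operatorname{gen}(T)=|\mathbb E[F(\widehat x^T)-F_S(\widehat x^T)]|$, which is at most $\operatorname{stab}(T)$. The Euclidean reference bound is

$$\varepsilon_{\rm E}(T)=\frac{2L_0G}{N}\sum_{s<T}\eta_sA_s,\qquad A_s=\prod_{t=s+1}^{T-1}(1+\eta_tL_g).\tag{6}$$

## 3 STABILITY OF DPRGD AND DPRGD-ATC

Set $\chi=1$ for DPRGD and $\chi=0$ for DPRGD-ATC, and define

$$\delta=\frac{\bar\eta GH}{\tau},\quad \alpha=80\delta^2(1+\chi\bar\eta L_gH),\quad K=\frac1\gamma+\frac12+\frac{2\chi}{1+\lambda},\quad \Lambda=\frac{KG^2}{\tau^2}\sum_{t<T}\eta_t^2.\tag{7}$$

We always have $K\le7/(2\gamma)$, and $K\le1/\gamma+5/2$ when $Q\succeq0$.

**Theorem 2 (Stability and generalization).** *Suppose Assumption 1 holds and $\delta\le1/64$. For both methods, with single-sample or full gradients, every projection is unique and $\operatorname{stab}(T)\le e^{2m\Lambda}\varepsilon_{\rm E}(T)$. If $\alpha<1$, which is automatic for DPRGD-ATC, then*

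$$\operatorname{gen}(T)\le\exp\Big(\frac{\Lambda}{1-\alpha}\Big)\varepsilon_{\rm E}(T),\tag{8}$$

*and, for every $1\le p<1/\alpha$,*

$$\operatorname{stab}(T)\le m^{1/p}\exp\Big(\frac{\Lambda}{1-p\alpha}\Big)\varepsilon_{\rm E}(T).\tag{9}$$

The prefactor $m^{1/p}$ does not accumulate with $T$. If $\alpha\le1/2$, the choice $p=1/(2\alpha)$ gives the multiplier $m^{2\alpha}e^{2\Lambda}$. The choice $p=\alpha^{-1/2}$ gives $(1+o(1))e^{(1+o(1))\Lambda}$ as $\bar\eta\to0$.

**Proof mechanism.** The distance of $y_i^t$ from $\mathcal M$ is controlled by the variance of the messages that agent $i$ averages. Averaging dissipates this same variance. Hence a random walk accumulates distance only $O(\delta^2\tau)$ during one mixing time, wherever it starts. An exponential-moment bound then replaces the distances met by the walk with their network averages, and an energy estimate sums those averages.

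**Comparison with earlier bounds.** The table lists orders for fixed manifold and loss constants. Its first column follows from Theorems 2, 3 and 14 of Anonymous (2026).

| | Earlier analysis | Theorem 2 |
|---|---|---|
| Admissible step | $\gamma^2/\sqrt m$ | $1/H\gtrsim\gamma/\log m$ |
| Coefficient of $\sum_t\eta_t^2$ | $m/\gamma^2$ | $1/\gamma$ |
| Step and coefficient, $\sigma=1/4$ | $m^{-1/2}$ and $m$ | $1/\log m$ and $1$ |
| Step and coefficient, one lazy-ring round | $m^{-9/2}$ and $m^5$ | $m^{-2}$ and $m^2$ |

Every step sequence admitted in (1) satisfies $\delta\le1/64$, and even the multiplier $e^{2m\Lambda}$ is no larger than the one in (1). Such a sequence also has $\alpha<1/2$, provided for DPRGD that $\bar\eta L_g\le1$. Appendix A.4 checks these facts.

## 4 STABILITY IMPROVEMENT THROUGH SAMPLING

For constant steps, $\Lambda$ grows linearly in $T$. With single-sample gradients, however, each selection of the replaced sample can change the loss by at most $M_0$. Its Euclidean bound reaches this cap before much projection expansion has accumulated.

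**Theorem 3 (A geometric factor uniform in the horizon).** *In Theorem 2, suppose $\alpha\le1/2$. Use single-sample gradients and nonincreasing steps with $\eta_0=\bar\eta\le1/L_g$. Then, for every $T$ and $n$,*

$$\operatorname{stab}(T)\le(em^2)^{\alpha}\exp\Big(\frac{4KG^2\eta_0}{\tau^2L_g}\log\Big(1+\frac{2mM_0}{L_0G\eta_0}\Big)\Big)\varepsilon_{\rm E}(T).\tag{10}$$

For a fixed problem and network, the multiplier is $1+O(\eta_0\log(1/\eta_0))$. It remains bounded even when $\sum_t\eta_t^2=\infty$.

## 5 SHARPNESS

### 5.1 AN ACCUMULATED CURVATURE EFFECT

We place the agents on a small circle in a great subsphere. Their gradients pull them apart, while communication pulls them together. Each averaging step then falls inside the sphere, and normalization enlarges perturbations transverse to the subsphere.

Put $\kappa=1$ for DPRGD and $\kappa=\sigma$ for DPRGD-ATC. For a constant step $\eta>0$, define

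$$\Lambda^-=(1-8\eta^2H^2)\,\frac{\kappa\eta^2}{\gamma}\Big(T-\frac1\gamma-\frac1{2\eta}\Big).\tag{11}$$

**Theorem 4 (Lower bound).** *On $\mathbb S^3$ there are finite families of smooth losses, indexed by $0<\rho\le1/3$, that satisfy Assumption 1 with $\tau=1$, $M_0=3$, $G=L_0=1+O(\rho)$ and $L_g=2+O(\sqrt\rho)$, and have the following properties for both methods.*

*(a) Let $Q$ be $\sigma I+\gamma J$ or a power of the lazy ring, and let $\eta H<1/64$. With full gradients, for every $T\ge1$,*
$$\liminf_{\rho\to0}\,\liminf_{n\to\infty}\ \operatorname{stab}(T)/\varepsilon_{\rm E}(T)\ge e^{\Lambda^-}.$$

*(b) Fix $m$ and $0<\zeta\le1/200$. Take $Q=\sigma I+\gamma J$, $\eta=\zeta\gamma$ and $\rho=\gamma^{1/4}$. There is $c=c(m)>0$ such that, with single-sample gradients, as $\gamma\to0$,*
$$\operatorname{stab}(T)/\varepsilon_{\rm E}(T)\ge(1-o(1))e^{\Lambda^-},$$
*uniformly over $1\le T\le c\gamma^{-1}\log(1/\gamma)$ and $n\ge T/\gamma$.*

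Consider the best coefficient of $G^2\eta^2T/\tau^2$ in a bound such as (9), as $T\to\infty$ and then $\eta\to0$. On the networks in (a), Theorems 2 and 4 place it in

$$\big[\gamma^{-1},\ \gamma^{-1}+\tfrac52\big]\ \text{ for DPRGD},\qquad\big[\gamma^{-1}-1,\ \gamma^{-1}+\tfrac12\big]\ \text{ for DPRGD-ATC}.$$

Part (a) also shows that Theorem 3 fails for full gradients. In part (b), $\Lambda^-$ reaches order $\log(1/\eta)$ while $K\eta$ stays bounded. Thus the logarithm in (10) cannot be dropped.

### 5.2 THE STEP THRESHOLD

**Proposition 5 (Failure at larger steps).** *There is an absolute constant $C$ with the following property. For every $0<\gamma_0\le1/48$, there are arbitrarily large $m$ and matrices $Q$ with gap at least $\gamma_0$ such that, for either method and any constant step $\eta\ge C\gamma_0/(G\log m)$, some smooth losses on $\mathbb S^1\times\mathbb S^1$ with gradients bounded by $G$ lead to a nonunique projection.*

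This torus has reach one. By (4), the condition $\delta\le1/64$ can therefore be relaxed by at most an absolute constant in the worst case.

## 6 CONCLUSION

The stability cost of projection is governed by the variance that communication dissipates. This gives an exponent of order $\gamma^{-1}\sum_t\eta_t^2$, with the optimal leading constant for positive semidefinite mixing, over a step range of optimal order. Our lower bounds concern uniform stability and use heterogeneous datasets. We do not show that the i.i.d. generalization gap attains them. The additive constants in $K$ and the prefactor in (9) may also be improvable.

## A COMPLETE PROOFS

In A.1–A.3 we measure lengths in units of $\tau$ and assume $\delta\le1/64$. The increments are then tangent vectors with

$$\|u_i^t\|\le a_t:=\eta_tG/\tau\le\delta/H.$$

Nothing else about them is used, so the estimates hold for every dataset and index array.

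Capital letters denote stacks with one agent per row. Write $D(X)=\max_{i,j}\|x_i-x_j\|$ and

$$E(X)^2=\frac1m\sum_i\|x_i-\bar x\|^2=\frac1{2m^2}\sum_{i,j}\|x_i-x_j\|^2,\qquad E_t=E(X^t).$$

Let $r_i^t=\operatorname{dist}(y_i^t,\mathcal M)$ and $r_{\rm out}=\operatorname{dist}(\bar x^T,\mathcal M)$. The message $v_j^t$ is $x_j^t$ for DPRGD and $x_j^t+u_j^t$ for DPRGD-ATC. Define the local variance

$$\Gamma_i^t=\sum_jQ_{ij}\|v_j^t-(QV^t)_i\|^2.$$

For every point $q$, it satisfies the *variance identity*

$$\sum_jQ_{ij}\|v_j^t-q\|^2=\Gamma_i^t+\|(QV^t)_i-q\|^2.$$

The averages over agents are $\bar r_t$ and $\bar\Gamma_t$. Inequalities between vectors are entrywise.

### A.1 GEOMETRIC ESTIMATES

**Lemma 6 (Consequences of positive reach).** *Let $x,q\in\mathcal M$, let $w$ be a unit normal at $x$, and let $u\in T_q\mathcal M$. Then*

$$|\langle w,q-x\rangle|\le\tfrac12\|q-x\|^2,\tag{12a}$$
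$$|\langle w,u\rangle|\le\|q-x\|\,\|u\|,\tag{12b}$$
$$2\langle w,q+u-x\rangle\le\|q+u-x\|^2+\|u\|^2.\tag{12c}$$

*If $y,y'$ have distances $r,r'<1$ from $\mathcal M$ and projections $x,x'$, then (2) holds and*

$$(1-r)\|x-q\|^2+r^2\le\|y-q\|^2.\tag{13}$$

*Proof.* Inequality (12a) is Federer (1959, Theorem 4.8(7)). It implies that the second fundamental form has norm at most one.

For (12b) we may assume $\|q-x\|<1$. By the metric distortion theorem of Boissonnat et al. (2019), $q$ and $x$ are joined by a geodesic of length at most $2\arcsin(\|q-x\|/2)$. A unit vector transported in parallel along it moves on the ambient unit sphere with speed at most one. It therefore changes by at most $\|q-x\|$, and it ends orthogonal to $w$.

Inequality (12c) is equivalent to $\|q+u-x-w\|^2\ge1-\|u\|^2$, so we may assume $\|u\|\le1$. By (12a), every point of $\mathcal M$ is at distance at least one from $x+w$. The curvature bound gives $\|\exp_q(u)-q-u\|\le\|u\|^2/2$. Hence $\|q+u-x-w\|\ge1-\|u\|^2/2$, which suffices.

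For (13), expand $\|(y-x)+(x-q)\|^2$ and apply (12a). Similarly,
$$\langle y-y',x-x'\rangle\ge\big(1-(r+r')/2\big)\|x-x'\|^2,$$
which gives (2). □

**Lemma 7 (Distance and local variance).** *If $r_i^t<1$, then*

$$r_i^t(2-r_i^t)\le\Gamma_i^t+a_t^2+2\chi a_t\|x_i^{t+1}-x_i^t\|.\tag{14}$$

*If $r_{\rm out}<1$, then $r_{\rm out}\le E_T^2$.*

*Proof.* Write $y_i^t=x+rw$, where $x=x_i^{t+1}$ and $w$ is a unit normal. The case $r=0$ is trivial. For DPRGD-ATC, (12c) and the variance identity give

$$2r=2\sum_jQ_{ij}\langle w,v_j^t-x\rangle\le\Gamma_i^t+r^2+a_t^2.$$

For DPRGD, (12a) gives

$$2r\le\Gamma_i^t+\|rw-u_i^t\|^2+2\langle w,u_i^t\rangle=\Gamma_i^t+r^2+\|u_i^t\|^2+2(1-r)\langle w,u_i^t\rangle,$$

and (12b) bounds the last term. The same calculation with uniform weights and no increment gives $r_{\rm out}(2-r_{\rm out})\le E_T^2$. □

### A.2 PROJECTION DOMAIN AND CONSENSUS ERROR

**Lemma 8 (One mixing time).** *All projections are unique. For every $t$, we have $D(X^t)\le4\delta$ and $\|x_i^{t+1}-x_i^t\|\le6\delta$. Moreover,*

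$$\sum_{l=s}^tQ^{t-l}r^l\le24\delta^2\mathbf 1\qquad\text{whenever }0\le t-s<H.\tag{15}$$

*In particular, $r_i^t\le24\delta^2$, $E_t^2\le8\delta^2$ and $r_{\rm out}\le8\delta^2$.*

*Proof.* We have $D(X^0)=0$. Assume $D(X^l)\le4\delta$ for all $l\le t$. For these $l$,
$$r_i^l\le\|y_i^l-x_i^l\|\le5\delta<1.$$
The projections are therefore unique, and (13) gives $\|x_i^{l+1}-x_i^l\|\le5\delta/\sqrt{1-5\delta}\le6\delta$.

Fix $s$ as in (15) and put $f_i^l=\|x_i^l-x_1^s\|^2$. We claim that, for $s\le l\le t+1$,

$$f^l+\frac{11}6\sum_{k=s}^{l-1}Q^{l-1-k}r^k\le\Big(16+\frac{28(l-s)}H\Big)\delta^2\mathbf 1\le44\delta^2\mathbf 1.\tag{16}$$

This holds at $l=s$. If it holds at some $l\le t$, then $f_i^l\le(7\delta)^2$ and $f_i^{l+1}\le(13\delta)^2\le1/6$. For either method, the variance identity gives

$$\|y_i^l-x_1^s\|^2\le(Qf^l)_i-\Gamma_i^l+14\delta a_l+a_l^2.$$

Apply (13) on the left and (14) on the right. The terms $(r_i^l)^2$ cancel, leaving

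$$f_i^{l+1}+(2-f_i^{l+1})r_i^l\le(Qf^l)_i+26\delta a_l+2a_l^2\le(Qf^l)_i+28\delta^2/H.$$

Combining this with $Q$ applied to (16) proves (16) at $l+1$. The case $l=t+1$ yields (15).

To close the induction, take $s=\max\{0,t+1-H\}$ and write

$$X^{t+1}=Q^{t+1-s}X^s+\sum_{l=s}^tQ^{t-l}(X^{l+1}-QX^l).$$

The first term has diameter zero if $s=0$. Otherwise its diameter is at most $D(X^s)/4\le\delta$, by the definition of $H$. Row $i$ of $X^{l+1}-QX^l$ has norm at most $a_l+r_i^l$. By (15), each row of the sum has norm at most $\delta+24\delta^2$. Hence
$$D(X^{t+1})\le3\delta+48\delta^2\le4\delta.$$

Finally, $r_{\rm out}\le D(X^T)<1$, so the output is unique and Lemma 7 applies to it. □

**Lemma 9 (Total mean distance).** *For $0\le s<T$,*

$$r_{\rm out}+\sum_{t=s}^{T-1}\bar r_t\le\frac{2E_s^2+K\sum_{t=s}^{T-1}a_t^2}{1-46\delta^2}.\tag{17}$$

*Proof.* Double stochasticity gives $\bar\Gamma_t=E(V^t)^2-E(QV^t)^2$. Also $E(QV^t)\le\sigma E(V^t)$ and $E(U^t)\le a_t$. Therefore

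$$2E(Y^t)^2+\bar\Gamma_t\le\begin{cases}(1+\sigma^2)E_t^2+4\sigma E_ta_t+2a_t^2&\text{for DPRGD},\\(1+\sigma^2)(E_t+a_t)^2&\text{for DPRGD-ATC}.\end{cases}$$

Subtract $2E_t^2$ and maximize over $E_t$. In both cases the maximum is
$$\frac{2(1+\sigma^2)}{1-\sigma^2}a_t^2\le\frac{2a_t^2}\gamma.$$

Squaring (2) gives $(1-r_i^t-r_j^t)\|x_i^{t+1}-x_j^{t+1}\|^2\le\|y_i^t-y_j^t\|^2$. Summing over pairs and using Lemma 8, we get $E_{t+1}^2\le E(Y^t)^2+16\delta^2\bar r_t$. Thus

$$\bar\Gamma_t\le2(E_t^2-E_{t+1}^2)+2a_t^2/\gamma+32\delta^2\bar r_t.\tag{18}$$

For DPRGD we must also sum the last term of (14). Use the inner product $\langle X,X'\rangle_m=m^{-1}\sum_i\langle x_i,x_i'\rangle$, and set

$$\Omega=X^{t+1}-X^t,\qquad d_t=\|\Omega\|_m,\qquad\Phi_t=\langle X^t,(I-Q)X^t\rangle_m\in[0,2E_t^2].$$

The update gives $(I-Q)X^t=U^t-\Omega-(Y^t-X^{t+1})$. By (12a) and Lemma 8, $2|\langle Y^t-X^{t+1},\Omega\rangle_m|\le36\delta^2\bar r_t$. Hence

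$$\begin{aligned}\Phi_{t+1}-\Phi_t&\le2\langle(I-Q)X^t,\Omega\rangle_m+(1-\lambda)d_t^2\\&\le2a_td_t-(1+\lambda)d_t^2+36\delta^2\bar r_t.\end{aligned}$$

Since $4a_td_t-(1+\lambda)d_t^2\le4a_t^2/(1+\lambda)$, it follows that

$$2a_td_t\le\Phi_t-\Phi_{t+1}+\frac{4a_t^2}{1+\lambda}+36\delta^2\bar r_t.\tag{19}$$

Averaging (14) gives $(2-24\delta^2)\bar r_t\le\bar\Gamma_t+a_t^2+2\chi a_td_t$. Insert (18) and (19), and sum over $s\le t<T$:

$$(2-92\delta^2)\sum_t\bar r_t+2E_T^2\le4E_s^2+2K\sum_ta_t^2.$$

Together with $r_{\rm out}\le E_T^2$, this proves (17). □

### A.3 THE ACCUMULATED GEOMETRIC FACTOR

**Lemma 10 (A Khasminskii bound with a mean term).** *Let $Z_1,Z_2,\dots\in[0,1)$ be a finite sequence adapted to a filtration $(\mathcal F_j)$ on a finite probability space. Suppose $0\le\beta<1$ and, for all $j\le k$,*

$$\mathbf E\Big[\sum_{l=j}^kZ_l\,\Big|\,\mathcal F_j\Big]\le\beta+\sum_{l=j+1}^k\mathbf EZ_l.$$

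*Then $\mathbf E\prod_{l\le k}(1-Z_l)^{-1}\le\exp\big(\sum_{l\le k}\mathbf EZ_l/(1-\beta)\big)$.*

*Proof.* Let $\Pi_k$ be the product, with $\Pi_0=1$, and let $\pi_k=\mathbf E\Pi_k$. Since $\Pi_l-\Pi_{l-1}=Z_l\Pi_l$,

$$\Pi_k-1=\sum_{l\le k}Z_l+\sum_{j\le k}(\Pi_j-\Pi_{j-1})\sum_{l=j}^kZ_l.$$

Each difference $\Pi_j-\Pi_{j-1}$ is nonnegative and $\mathcal F_j$-measurable. Taking expectations and using the hypothesis gives

$$\pi_k-1\le\beta(\pi_k-1)+\sum_{l\le k}\pi_{l-1}\mathbf EZ_l.$$

By induction, $\pi_k\le\prod_{l\le k}\big(1+\mathbf EZ_l/(1-\beta)\big)$. □

We now define a walk on the agents that runs backward in time. Its starting position $\xi_{T-1}$ is uniform. To pass from $\xi_t$ to $\xi_{t-1}$, it *pauses* with probability $\vartheta_t=\chi\eta_tL_g/(1+\eta_tL_g)$ and otherwise *moves* according to $Q$. Its transition matrix is $P_t=(1-\vartheta_t)Q+\vartheta_tI$, and every $\xi_t$ is uniform.

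The walk is independent of the data and indices. Below, $\mathbf E$ and $\|\cdot\|_p$ refer to the walk alone, with the trajectory held fixed. Put

$$W_s=(1-r_{\rm out})^{-1}\prod_{t=s}^{T-1}(1-r^t_{\xi_t})^{-1}.$$

**Lemma 11 (Expansion along the walk).** *For $1\le p<1/\alpha$,*

$$\|W_s\|_p\le\exp\Big(\frac{2E_s^2+K\sum_{t=s}^{T-1}a_t^2}{1-p\alpha}\Big).\tag{20}$$

*In particular, $\|W_s\|_p\le\|W_0\|_p\le\exp(\Lambda/(1-p\alpha))$.*

*Proof.* We first show that, for all $s\le t<T$,

$$\mathbf E\Big[\sum_{l=s}^tr^l_{\xi_l}\,\Big|\,\xi_t\Big]\le\frac{2\alpha}5+\sum_{l=s}^{t-1}\bar r_l.\tag{21}$$

Condition on the pattern of pauses between times $t$ and $s$, which is independent of $\xi_t$. Assign $l\in[s,t]$ to block $k$ if the number of moves between times $t$ and $l$ lies in $[kH,(k+1)H)$. Let $N_k$ count the pauses in block $k$. The expected number of pauses before any one move is at most $\chi\bar\eta L_g$, so $\mathbf EN_k\le\chi\bar\eta L_gH$.

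The pauses cut block $k$ into at most $1+N_k$ runs. Each run consists of at most $H$ consecutive times linked by moves. By (15), its expected contribution is at most $24\delta^2$ from any starting agent. As a function of the agent at which the block is entered, the expected block sum thus lies in $[0,24\delta^2(1+N_k)]$.

Use this bound directly for $k=0$. For $k\ge1$, the entrance law is $Q^{kH}(\xi_t,\cdot)$. It is within $4^{-k}$ of uniform in total variation, by submultiplicativity (Levin & Peres, 2017, Chapter 4). A uniform entrance would give exactly the sum of $\bar r_l$ over the block. Averaging over the pauses, the total excess is at most

$$\sum_{k\ge0}4^{-k}\,24\delta^2(1+\chi\bar\eta L_gH)=\frac{2\alpha}5.$$

This proves (21).

Apply Lemma 10 in decreasing time to the variables $pr^t_{\xi_t}\le24p\delta^2<1$, with $\beta=2p\alpha/5$. Bernoulli's inequality gives $(1-r)^{-p}\le(1-pr)^{-1}$. Since $r_{\rm out}\le8\delta^2\le\beta$, we also have $-\log(1-r_{\rm out})\le r_{\rm out}/(1-\beta)$. Therefore

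$$\log\|W_s\|_p\le\frac{r_{\rm out}+\sum_{t=s}^{T-1}\bar r_t}{1-2p\alpha/5}.$$

Now apply (17), noting that $46\delta^2\le3\alpha/5$ implies $(1-46\delta^2)(1-2p\alpha/5)\ge1-p\alpha$. The last assertion follows from $W_s\le W_0$ and $E_0=0$. □

### A.4 REPLACE-ONE STABILITY AND EXPECTED GENERALIZATION

We return to the original units. The numbers $r_i^t$ and $r_{\rm out}$ remain distances divided by $\tau$.

*Proof of Theorem 2.* Lemma 8 gives uniqueness of the projections. Suppose $S'$ replaces the sample $z_{ij}$, and mark its run with primes. Put $\Delta_k^t=\|x_k^t-x_k'^t\|$. Then

$$\|u_k^t-u_k'^t\|\le\eta_tL_g\Delta_k^t+2\eta_tGb_{ij}^t\mathbf 1\{k=i\}.$$

Let $C_t$ be diagonal with entries $((1-r_k^t)(1-r_k'^t))^{-1/2}$. These dominate the factors in (2), by the arithmetic–geometric mean inequality. Define the probability vector $\mu_i=e_i$ for DPRGD and $\mu_i=Qe_i$ for DPRGD-ATC. Both updates in (5) give

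$$\Delta^{t+1}\le C_t\big[(1+\eta_tL_g)P_t\Delta^t+2\eta_tGb_{ij}^t\mu_i\big].$$

Unroll this from $\Delta^0=0$. The matrix products that appear satisfy

$$\frac1m\mathbf 1^\top C_{T-1}P_{T-1}\cdots P_{s+1}C_s\mu_i=\mathbf E\Big[\mu_i(\xi_s)\prod_{t=s}^{T-1}(C_t)_{\xi_t\xi_t}\Big].$$

Applying (2) to the output means gives the pathwise bound

$$\|\widehat x^T-\widehat x'^T\|\le2G\sum_{s<T}\eta_sA_sb_{ij}^s\,\mathbf E\big[\sqrt{W_sW_s'}\,\mu_i(\xi_s)\big].\tag{22}$$

*Uniform stability.* Since $\xi_s$ is uniform, $\|\mu_i(\xi_s)\|_{p/(p-1)}\le m^{1/p-1}$. Hölder's inequality gives

$$\mathbf E\big[\sqrt{W_sW_s'}\,\mu_i(\xi_s)\big]\le m^{1/p-1}\sqrt{\|W_s\|_p\|W_s'\|_p}.\tag{23}$$

Lemma 11 bounds the right side deterministically. Multiplying (22) by $L_0$ and using $\mathbb Eb_{ij}^s=1/n$ proves (9).

Without any condition on $\alpha$, the inequality $r_i^t\le m\bar r_t$ and Lemmas 8–9 give

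$$\log W_s\le\frac{m\Lambda}{(1-24\delta^2)(1-46\delta^2)}\le2m\Lambda.$$

Since $\mathbf E\mu_i(\xi_s)=1/m$, (22) yields the multiplier $e^{2m\Lambda}$.

*Generalization.* Let $S^{ij}$ replace $z_{ij}$ by an independent copy. Exchanging the sample with its copy gives

$$\operatorname{gen}(T)\le\frac{L_0}N\sum_{i,j}\mathbb E\|\widehat x^T(S)-\widehat x^T(S^{ij})\|.$$

In (22), bound $\sqrt{W_sW_s'}$ by $(W_s+W_s')/2$. Given the indices and the walk, $S$ and $S^{ij}$ have the same law. We may therefore replace $W_s'$ by $W_s$ under the expectation. The variable $W_s$ does not depend on $(i,j)$, while $\sum_jb_{ij}^s=1$ and $\sum_i\mu_i=\mathbf 1$. Hence

$$\operatorname{gen}(T)\le\frac{2L_0G}N\sum_{s<T}\eta_sA_s\,\mathbb E\,\mathbf EW_s.$$

Lemma 11 with $p=1$ proves (8). □

*Proof of Theorem 3.* Put $p=1/(2\alpha)$ and $B_s=2L_0G\eta_sA_s/m$. Apply (20), (22) and (23), using $4E_s^2\le32\delta^2\le\alpha$. The loss difference is then at most $\min\{M_0,\sum_sb_{ij}^sB_s\Theta_s\}$, where

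$$\Theta_s=(em^2)^\alpha\exp\Big(\frac{2KG^2}{\tau^2}\sum_{t=s}^{T-1}\eta_t^2\Big).$$

Because $b_{ij}^s\in\{0,1\}$ and truncation is subadditive,

$$\operatorname{stab}(T)\le\frac1n\sum_s\min\{M_0,B_s\Theta_s\}.$$

Let $\Theta\ge1$ be the multiplier in (10). Since $n^{-1}\sum_sB_s=\varepsilon_{\rm E}(T)$, it suffices to bound each minimum by $B_s\Theta$. This is immediate if $B_s=0$ or $B_s\ge M_0$.

Otherwise $A_s<mM_0/(2L_0G\eta_s)$. Monotonicity of the steps and $\log(1+x)\ge x/2$ on $[0,1]$ give

$$\sum_{t=s}^{T-1}\eta_t^2\le\frac{2\eta_s}{L_g}(1+\log A_s)\le\frac{2\eta_s}{L_g}\log\Big(1+\frac{2mM_0}{L_0G\eta_s}\Big).$$

The last expression increases with $\eta_s$, so $\Theta_s\le\Theta$. □

**Inclusion of the earlier range.** For $\sigma<1/2$, equation (25) of Anonymous (2026) requires
$$\bar\eta G/\tau\le\frac{1-2\sigma}{32\sqrt{2m}}.$$
If $H=1$, this gives $\delta\le1/64$. If $H\ge2$, minimality of $H$ gives $\sqrt{m/2}\,\sigma^{H-1}>1/4$, so

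$$\delta\le H(1-2\sigma)\sigma^{H-1}/16\le2^{-H-4}\le1/64.$$

In both cases $80\delta^2(1+H)<1/2$. Finally, $2mK\le13m$ when $\sigma<1/2$, whereas the constant in Appendix A.4 of that paper satisfies $C_{\rm geom}\ge16mG^2/\tau^2$.

### A.5 ACCUMULATED CURVATURE AND SAMPLE SENSITIVITY

*Proof of Theorem 4.* **The losses.** Put $\omega_j=(0,\cos(2\pi j/m),\sin(2\pi j/m),0)$. Then $\sum_j\omega_j=0$, and each stated network satisfies $\sum_jQ_{ij}\omega_j=\sigma\omega_i$. Write $x_4$ for the fourth coordinate of $x$. With $\psi(s)=\rho^2\log\cosh(s/\rho)$, define

$$\ell_j(x)=2-\langle\omega_j,x\rangle-(2+\langle\omega_j,x\rangle)\psi(x_4),\qquad\ell_\pm(x)=2\mp x_4.$$

On $[-1,1]$ we have $0\le\psi\le\rho$, $|\psi'|\le\rho$, $0\le\psi''\le1$ and $|s\psi''(s)|\le\rho$. The losses therefore take values in $[0,3]$, and $G=L_0=1+4\rho$ is valid. The gradients of $\ell_\pm$ are $2$-Lipschitz.

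Dropping the index $j$, the negative gradient of $\ell_j$ is

$$\varphi(x)=(1+\psi(x_4))(\omega-\langle\omega,x\rangle x)+(2+\langle\omega,x\rangle)\psi'(x_4)(e_4-x_4x).$$

For $x,y\in\mathbb S^3$, let $k\in[0,1]$ be the divided difference of $\psi'$ at $x_4,y_4$, with $k=0$ if they coincide. Since $\psi$ and $s\psi'(s)$ are $O(\rho)$ in $C^1[-1,1]$,

$$\varphi(x)-\varphi(y)=-\langle\omega,x\rangle(x-y)-\langle\omega,x-y\rangle y+(2+\langle\omega,x\rangle)k(x_4-y_4)e_4+O(\rho\|x-y\|).$$

The identity

$$y_4k(x_4-y_4)=x_4\psi'(x_4)-y_4\psi'(y_4)-(x_4-y_4)\psi'(x_4)$$

also gives $|y_4|k\le3\rho$. We distinguish two cases.

- If $|y_4|\ge\sqrt\rho$, then $k\le3\sqrt\rho$, and the first two terms together have norm at most $2\|x-y\|$.
- If $|y_4|<\sqrt\rho$, the first three coordinates of the explicit terms have norm at most twice that of the first three coordinates of $x-y$. The fourth coordinate is $(2k-(1-k)\langle\omega,x\rangle)(x_4-y_4)+O(\sqrt\rho\|x-y\|)$, and its coefficient lies in $[-1,2]$.

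Thus $L_g=2+O(\sqrt\rho)$ is valid.

**The reference run.** Give agent $j$ exactly $n$ copies of $\ell_j$, and start at $e_1$. By induction, $x_j^t=\cos\theta_t\,e_1+\sin\theta_t\,\omega_j$ with $\theta_t\in[0,\pi/2)$, because

$$y_j^t=\cos\theta_t(1-\eta\sin\theta_t)\,e_1+(\sigma\sin\theta_t+\kappa\eta\cos^2\theta_t)\,\omega_j.$$

Let $\nu_t$ be the common norm of these points. Then

$$\nu_t\cos\theta_{t+1}=\cos\theta_t(1-\eta\sin\theta_t),\qquad\tan\theta_{t+1}\ge\sigma\tan\theta_t+\kappa\eta\cos\theta_t.\tag{24}$$

The increments of this run have norm at most $\eta$. Lemma 8 therefore gives $\sin^2\theta_t=E_t^2\le8\eta^2H^2$. Iterating the inequality in (24),

$$\sin\theta_t\ge(1-8\eta^2H^2)\,\kappa\eta\,(1-\sigma^t)/\gamma.\tag{25}$$

**The linear response.** The fourth coordinate of $\varphi(x)$ is $2x_4+O(x_4^3)$ for fixed $\rho$. Along the reference run, linearized fourth coordinates thus decouple from the others. Step $t$ multiplies their sum by $(1+2\eta)/\nu_t$, for either method.

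Put $A_s^0=(1+2\eta)^{T-1-s}$. Adding a vector $w$ to the increment of agent 1 at step $s$ changes the fourth coordinate of the output, to first order, by $w_4A_s^0R_s/m$. Here (24) telescopes to give

$$R_s=\frac1{\cos\theta_T}\prod_{t=s}^{T-1}\frac1{\nu_t}=\frac1{\cos\theta_s}\prod_{t=s}^{T-1}\frac1{1-\eta\sin\theta_t}\ge1.$$

By (25),
$$\log R_s\ge(1-8\eta^2H^2)\frac{\kappa\eta^2}\gamma\Big(T-s-\frac1\gamma\Big).$$
Under weights proportional to $A_s^0$, the index $s$ is a truncated geometric variable with mean at most $1/(2\eta)$. Jensen's inequality gives

$$\sum_sA_s^0R_s\ge e^{\Lambda^-}\sum_sA_s^0.\tag{26}$$

Let $S^\pm$ replace the first sample of agent 1 by $\ell_\pm$. These datasets are neighbors, and we evaluate their outputs on $\ell_+$.

**Part (a).** The runs on $S^\pm$ depend smoothly on $1/n$ near zero. Along the reference run, the replacement adds $\pm\eta/n$ to the fourth coordinate of each increment of agent 1. The absolute difference of the test losses is therefore

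$$\frac{2\eta}N\sum_sA_s^0R_s+O(n^{-2}).$$

Divide by (6), let $n\to\infty$ and then $\rho\to0$, and apply (26).

**Part (b).** Here $H\le3/\gamma$, so $\eta H<1/64$. For each $s$, the replaced sample is selected at time $s$ and at no other time with probability
$$n^{-1}(1-1/n)^{T-1}=(1-o(1))/n.$$
On this event, one increment of the reference run changes by a vector of norm $O(\gamma)$ with fourth coordinate $\pm\eta$. We need to bound the error of the linearization.

A reference step normalizes the rows of $X+\gamma\Xi(X)$. On bounded sets, $\Xi$ and its first derivatives are $O(1)$, and its second derivatives are $O(1/\rho)$. Subtract the rowwise normalization of $X$ from this step, and multiply by a fixed smooth cutoff that equals one on $(\mathbb S^3)^m$ and is supported near it. This extends the step to a map $X\mapsto X+\Psi(X)$ on $\mathbb R^{4m}$ with

$$\|D\Psi\|\le C\gamma,\qquad\|D^2\Psi\|\le C\gamma/\rho,\qquad C=C(m).$$

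A composition of at most $T$ such maps has first derivative at most $e^{C\gamma T}$ and second derivative at most $C\gamma T\rho^{-1}e^{2C\gamma T}$. With $c=1/(10C)$, these bounds are at most $\gamma^{-1/10}$ and $O(\gamma^{-1/2})$.

The final state thus moves by $o(1)$, within a region where the output map has bounded derivatives. By Taylor's theorem, the fourth coordinates of the two outputs are

$$\pm\eta A_s^0R_s/m+O(\gamma^{3/2}).$$

The main term has magnitude at least $\zeta\gamma/m$, so the relative error is $o(1)$ uniformly in $s$. Summing over the disjoint events gives

$$\operatorname{stab}(T)\ge(1-o(1))\frac{2\eta}N\sum_sA_s^0R_s.$$

Since $\sqrt\rho\,\eta T\to0$, we also have $\varepsilon_{\rm E}(T)=(1+o(1))(2\eta/N)\sum_sA_s^0$. Inequality (26) completes the proof. □

### A.6 NECESSITY OF THE STEP RESTRICTION

*Proof of Proposition 5.* **The network.** Put $\beta=6\gamma_0\le1/8$. For a large integer $d$, let $b=\lceil d/\beta\rceil$ and $q=1/(2b)\le\beta/(2d)$. Take blocks $\mathcal B_k$ of $b2^{d-|k|}$ agents for $|k|\le d$, and one further agent $o$. Then $\log m\le d$ for large $d$.

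Between consecutive blocks, set every entry of $Q$ to $\beta$ divided by the size of the smaller block. An agent thus gives total weight $\beta$ to each adjacent smaller block and $2\beta$ to an adjacent larger block. Join $o$ to every agent of $\mathcal B_{\pm d}$ with weight $q$. Put the remaining mass on the diagonal. Then $Q_{oo}=0$, and all other diagonal entries lie in $[1-3\beta,1-2\beta]$.

On vectors that vanish at $o$ and sum to zero on each block, $Q$ acts by these diagonal entries. Its other eigenvalues are those of the reversible chain $\widetilde Q$ on the blocks and $o$. Set $h_k=2^{|k|/2}$ and $h_o=2h_d$. The ratio $(\widetilde Qh)/h$ equals

$$1-(3-2\sqrt2)\beta\ \text{ for }0<|k|<d,\qquad1-(2-\sqrt2)\beta+q\ \text{ for }|k|=d,\qquad\tfrac12\ \text{ at }o.$$

Each value is at most $1-\beta/6$. The principal submatrix omitting state $0$ therefore has spectral radius at most $1-\gamma_0$. By interlacing, the second largest eigenvalue of $\widetilde Q$ obeys the same bound. Gershgorin's theorem, with weight $2$ at $o$ and $1$ elsewhere, bounds all eigenvalues below by $-1/2$. Hence $\sigma\le1-\gamma_0$.

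**The increments.** View the torus in $\mathbb C^2$, where projection normalizes each coordinate. We first prescribe the first coordinate. Let $\phi_t$ increase from $0$ to $\pi/(2d)$ in finitely many steps of size at most $\beta/d^2$, and set $c_k^t=e^{\mathrm ik\phi_t}$. Agent $o$ uses zero increments. The other increments will be constant on blocks and conjugate on $\mathcal B_k$ and $\mathcal B_{-k}$.

Suppose $o$ sends $1$ and each block $\mathcal B_k$ sends $\varrho_kc_k^t$, where $1\le\varrho_k=\varrho_{-k}\le2$. Divide the average received in $\mathcal B_k$ by $c_k^t$. The result has real part in $[1/2,2]$, and its imaginary part has magnitude at most $6\beta\phi_t+q=O(\beta/d)$. This lets us maintain messages of the stated form.

- For DPRGD, a tangent increment of size $O(\beta/d)$ takes the state $c_k^t$ exactly to $c_k^{t+1}$.
- For DPRGD-ATC, the next state is within angle $O(\beta/d)$ of $c_k^{t+1}$. A tangent increment of that size makes the next message a multiple of $c_k^{t+1}$, with modulus in $[1,2]$ for large $d$.

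The implied constants are absolute. Agent $o$ receives $\varrho_d\cos(d\phi_t)$. It stays at $1$ until $\phi_t=\pi/(2d)$, when it receives $0$ and its projection is not unique.

**The losses.** In the second coordinate, give all agents a common increment of size at most $\beta/d$ that rotates by an irrational multiple of $\pi$. Each agent then visits finitely many points, all distinct.

Around each such point, multiply a linear function in flat coordinates by a rescaled cutoff, with disjoint supports for each agent. Summing these functions and adding a constant gives a smooth nonnegative loss with gradient $-u_i^t/\eta$ at $x_i^t$. Its gradient is $O(\beta/(d\eta))$ everywhere. Since $d\ge\log m$, this is at most $G$ once $\eta\ge C\gamma_0/(G\log m)$. Giving each agent $n$ copies of its loss realizes the prescribed run. □
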